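\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\Lip}{{\rm Lip}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\supp}{{\rm supp}\,}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{The empirical Wasserstein distance for two-dimensional measures in $\R^d$: planes, cylinders and the exponent $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be an Ahlfors regular probability measure of dimension two in $\R^d$, and let $\mu_n$ be the empirical measure of $n$ independent observations. The mean of $W_1(\mu_n,\mu)$ lies, up to constants, between the Ajtai--Koml\'os--Tusn\'ady rate $\sqrt{\log n/n}$ and the chaining bound $\log n/\sqrt n$. We relate its position in this range to the blow-ups of $\mu$. It is $o(\log n/\sqrt n)$ if and only if, at most places and scales, $\mu$ is nearly invariant under translations along a line. If it is $o((\log n)^{3/4}/\sqrt n)$, then $\mu$ is nearly flat at most places and scales, and the exponent $3/4$ is sharp. For the natural measure on a self-similar set of dimension two with the open set condition, we deduce that the exact order, in mean and almost surely, is $(\log n)^\theta/\sqrt n$ with $\theta\in\{1/2,3/4,1\}$, and we determine $\theta$.
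\end{abstract}

\section{Introduction and notations}

Throughout, $(X_i)_{i\ge1}$ is a sequence of independent random variables with law $\mu$ on $\R^d$, $d\geq 2$, and $\mu_n=n^{-1}\sum_{i\le n}\delta_{X_i}$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for open balls, and $H(t)=\P(|X_1|>t)$. We study
$$
W_1(\mu_n,\mu)=\inf_\pi\int|x-y|\,\pi(dx,dy)=\sup_{\Lip(f)\le1}|\mu_n(f)-\mu(f)|\,,
$$
where $\pi$ runs over the couplings of $\mu$ and $\mu_n$. We call $\mu$ \emph{$\alpha$-regular} if its support $S$ is compact and, for some $c_0\ge1$,
\begin{equation}\label{reg}
c_0^{-1}r^\alpha\le\mu(B(x,r))\le c_0r^\alpha\qquad(x\in S,\ 0<r\le1)\,.
\end{equation}

For such a measure, $\E W_1(\mu_n,\mu)$ is of order $n^{-1/2}$ if $\alpha<2$ and of order $n^{-1/\alpha}$ if $\alpha>2$ (see \cite{D,BLG,WB}). In these cases the dimension determines the rate. For $\alpha=2$, the same arguments give the upper bound $\log n/\sqrt n$.

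Our starting point is a pair of comments by Dedecker and Merlev\`ede \cite{DM}, who refined the bounds of Fournier and Guillin \cite{FG} under moment conditions. They point out that in the plane their rate $\log n/\sqrt n$ misses the rate $\sqrt{\log n/n}$ of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. They also ask whether, for singular measures, an intrinsic dimension can replace the ambient one. Dedecker, Fischer and Michel \cite{DFM} have since extended the upper bounds using the covering dimension, again with $\log n/\sqrt n$ in dimension two. Taken together, the two comments raise a question: for a singular measure of dimension two, is the full logarithm a defect of the method, as it is in the plane?

Two extreme cases are known. The upper bound $\sqrt{\log n/n}$ holds for every measure on a square (see Bobkov and Ledoux \cite{BL}), and so for every measure on a Lipschitz image of a square. On a homogeneous ultrametric space of dimension two, the full logarithm is needed (see Abrahamson, Csaba and Shokoufandeh \cite{ACS}, and also Talagrand \cite{T}). We are not aware of a geometric criterion separating the two behaviors.

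We prove three things about $2$-regular measures. First, the rate is $o(\log n/\sqrt n)$ if and only if the typical blow-ups of $\mu$ are invariant along a line. Second, a rate $o((\log n)^{3/4}/\sqrt n)$ forces the typical blow-ups to be planes. This is a converse to the theorem of \cite{AKT}, and it holds under a much weaker hypothesis than their rate. Third, the rate $(\log n)^{3/4}/\sqrt n$ does occur, for instance on the product of a segment with a planar Cantor set. For self-similar sets these results leave exactly three possible rates.

Here is a heuristic for the exponent $3/4$. On the product of a segment with a Cantor set of dimension one, consider tubes of width $r$ and length $Lr$, at each of the $\ell\approx\log n$ relevant scales $r$. Fluctuations of the sample can be evened out along each tube. The flows coming from different scales then overlap and partly cancel, and their total cost is $\sqrt{L\ell/n}$. What remains has to cross the gaps of the Cantor set. There nothing cancels, and the cost is $\ell/\sqrt{Ln}$. The best choice is $L=\sqrt\ell$. The main work is to show that an arbitrary $2$-regular measure cannot do better unless it is asymptotically flat.

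Our lower bounds come from studying the optimal flow from $\mu$ to $\mu_n$, and they borrow several ideas. The principle that control of the divergence of $Z\mu$ makes the blow-ups of $\mu$ invariant along the vector $Z$ appears in Fragal\`a and Mantegazza \cite{FM}; see also Alberti and Marchese \cite{AM}. We average blow-ups over scales, as for the tangent measure distributions in \cite{MP}. Lemma \ref{square} is a variant of the weak type inequality for martingale square functions, with coefficients in the spirit of Tolsa \cite{To}. The upper bound on cylinders uses a Fourier expansion as in \cite{BL}, but in one variable only.

Section \ref{geo} contains the results for general $2$-regular measures. Section \ref{cyl} deals with possibly unbounded measures on cylinders, Section \ref{self} with self-similar sets, and Section \ref{as} with almost sure behavior. All proofs are in Section \ref{proofs}.

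We write $A\ll B$ if $A\le CB$, and $A\asymp B$ if $A\ll B\ll A$. Unless stated otherwise, $C$ may depend on $d$, on $\mu$ and on the objects declared fixed. It never depends on $n$, nor on the place and scale under consideration. We always take $n\ge4$.

\section{Rates and blow-ups}\label{geo}

We first fix the range of possible rates.

\begin{Theorem}\label{range}
If $\mu$ is $2$-regular, then
$$
\sqrt{\frac{\log n}{n}}\ll\E W_1(\mu_n,\mu)\ll\frac{\log n}{\sqrt n}\,.
$$
\end{Theorem}

\begin{Remark}
The upper bound is known (see \cite{DFM}, Proposition 2), and the lower bound is that of \cite{AKT} when $\mu$ is uniform on a square. We include the proofs because both follow in a few lines from tools needed later.
\end{Remark}

The blow-up of a measure $\sigma$ at the place $x$ and the scale $r$ is
$$
\sigma^{x,r}(A)=r^{-2}\sigma(x+rA)\,.
$$
If $\mu$ is $2$-regular, its blow-ups belong to the set ${\mathcal M}$ of measures $\sigma$ such that $\sigma(B(z,\rho))\le4c_0\rho^2$ for all $z$ and $\rho$. This set is compact and metrizable for the vague topology. A measure is \emph{cylindrical} if it is invariant under all translations along some line. It is \emph{flat} if it is a multiple of the Lebesgue measure on a two-dimensional plane.

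A sample of size $n$ sees the scales between $n^{-1/2}$ and $1$. So let $\ell=\ell_n=\lfloor\frac12\log_2n\rfloor$, let $J$ be uniform on $\{1,\dots,\ell\}$ and let $X$ have law $\mu$, with $X$, $J$ and the sample independent. Put
$$
\Sigma_n=\mu^{X,2^{-J}}\,.
$$
Let ${\mathcal N}$ be an infinite set of integers. We say that $\mu$ is \emph{asymptotically cylindrical} (respectively \emph{asymptotically flat}) along ${\mathcal N}$ if every weak limit point of the laws of $\Sigma_n$, as $n\to\infty$ in ${\mathcal N}$, is carried by the cylindrical (respectively flat) measures. These are deterministic properties of $\mu$. Here is our main result.

\begin{Theorem}\label{main}
Let $\mu$ be $2$-regular, and let $n\to\infty$ in an infinite set ${\mathcal N}$.
\begin{itemize}
\item[(a)] $\E W_1(\mu_n,\mu)=o\big(\log n/\sqrt n\big)$ if and only if $\mu$ is asymptotically cylindrical along ${\mathcal N}$.
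\item[(b)] If $\E W_1(\mu_n,\mu)=o\big((\log n)^{3/4}/\sqrt n\big)$, then $\mu$ is asymptotically flat along ${\mathcal N}$.
\end{itemize}
\end{Theorem}

\begin{Remark}
Since ${\mathcal N}$ is arbitrary, the theorem yields lower bounds for all $n$. For instance, suppose that for some $\varepsilon>0$ no set $S\cap B(x,r)$, with $x\in S$ and $r\le1$, lies within distance $\varepsilon r$ of a plane. Then $\E W_1(\mu_n,\mu)\gg(\log n)^{3/4}/\sqrt n$.
\end{Remark}

\begin{Remark}
In (b), $o$ cannot be replaced by $O$ (see Remark \ref{examples}). The conclusion of (b) concerns all but a vanishing proportion of the scales. We do not claim that $\mu$ itself is rectifiable, nor that (b) has a converse.
\end{Remark}

\section{Measures on cylinders under a moment condition}\label{cyl}

A \emph{regular cylinder} is a set which, in suitable orthonormal coordinates, has the form $\R\times Y$, where $Y\subset\R^{d-1}$ is the support of a measure $\nu$ such that
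\begin{equation}\label{reg1}
c_1^{-1}\rho\le\nu(B(y,\rho))\le c_1\rho\qquad(y\in Y,\ \rho>0)\,.
\end{equation}
The support of any $1$-regular measure is contained in such a set $Y$: add to it a line through one of its points. In the next result $\mu$ need not be regular or compactly supported.

\begin{Theorem}\label{upper}
If $\mu$ is a probability measure carried by a regular cylinder, then
$$
\E W_1(\mu_n,\mu)\ll\frac{(\log n)^{3/4}}{\sqrt n}\int_0^\infty\sqrt{H(t)}\,dt\,,
$$
with a constant depending only on $d$ and $c_1$.
\end{Theorem}

\begin{Remark}
The integral is the one used in \cite{DM} for $W_1$ in the plane. The exponent $3/4$ also appears in the theorem of Leighton and Shor \cite{LS}. That theorem concerns the longest edge of a matching in the square, whereas here the exponent governs the average length.
\end{Remark}

\section{Self-similar sets}\label{self}

Let $K\subset\R^d$ be the attractor of finitely many contracting similarities satisfying the open set condition. The ratios may differ, and rotations are allowed. If $K$ has dimension $\alpha>0$, its normalized Hausdorff measure is $\alpha$-regular \cite{Hu}. The rate is thus known when $\alpha\ne2$, and the next theorem settles the remaining case.

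\begin{Theorem}\label{tri}
Let $K$ be such a set, of dimension two, and let $\mu$ be its normalized Hausdorff measure. Then
$$
\E W_1(\mu_n,\mu)\asymp\frac{(\log n)^\theta}{\sqrt n}\,,\qquad
\theta=\begin{cases}
1/2&\text{if $K$ lies in a plane,}\\
3/4&\text{if $K$ lies in a regular cylinder but in no plane,}\\
1&\text{if $K$ lies in no regular cylinder.}
\end{cases}
$$
\end{Theorem}

\begin{Remark}\label{examples}
All three cases occur in $\R^3$. A square has $\theta=1/2$. If $C$ is the four-corner Cantor set of ratio $1/4$, then $[0,1]\times C$ has $\theta=3/4$. The Sierpi\'nski tetrahedron has $\theta=1$, although it is connected and contains many segments. Indeed, its projection along any direction contains an affine copy of the Sierpi\'nski gasket, and so has dimension larger than one.
\end{Remark}

\section{Almost sure results}\label{as}

\begin{Theorem}\label{strong}
If $\mu$ is $2$-regular, then $W_1(\mu_n,\mu)/\E W_1(\mu_n,\mu)\to1$ almost surely.
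\end{Theorem}

\begin{Remark}
The orders in Theorem \ref{tri} are therefore also the exact almost sure orders, with no iterated logarithm. Likewise, the rate conditions in Theorem \ref{main} may be read on almost every sample sequence.
\end{Remark}

\section{Proofs}\label{proofs}

We collect the common tools first. We then prove the theorems in order, except that Theorem \ref{upper} comes before Theorem \ref{main}. Outside Subsection \ref{pupper}, $\mu$ is $2$-regular.

Let ${\mathcal B}\subset{\mathcal M}$ be the compact set of all limits of sequences $\mu^{x_k,r_k}$ with $x_k\in S$ and $r_k\to0$. It carries every limit law of $\Sigma_n$. By \eqref{reg}, the supports along such a sequence converge locally to the support of the limit $\sigma$. Moreover $0\in\supp\sigma$, and $\sigma(B(z,\rho))\asymp\rho^2$ for all $z\in\supp\sigma$ and $\rho>0$. Hence a cylindrical $\sigma\in{\mathcal B}$ is, in suitable coordinates, a product $dt\otimes\nu$ with $\nu$ satisfying \eqref{reg1}.

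Put $G=\sqrt n(\mu_n-\mu)$ and $a_n=\sqrt n\,\E W_1(\mu_n,\mu)$. We have $\E|G(g)|^2\le\mu(|g|^2)$. If $|F|\ll1$ and $v^2={\rm Var}\,F(X_1)>0$, the Berry--Esseen theorem gives
\begin{equation}\label{BE}
\P(|G(F)|\le\varepsilon v)\ll\varepsilon+\frac1{v\sqrt n}\qquad(\varepsilon>0)\,.
\end{equation}

Choose an optimal coupling $\pi$ of $\mu$ and $\mu_n$. This choice, like all those below, is made measurably. Define the $\R^d$-valued measure
$$
V=\sqrt n\int\!\!\int_0^1(y-x)\,\delta_{x+t(y-x)}\,dt\,\pi(dx,dy)\,.
$$
Writing $\|V\|=|V|(\R^d)$, we have
\begin{equation}\label{flow}
\int\nabla f\cdot dV=G(f)\quad\text{for }f\in C^1(\R^d)\,,\qquad\E\|V\|\le a_n\,.
\end{equation}

We use the $2^d$ grids obtained by translating the dyadic cubes of side at most $1$ by a vector of $\{0,1/3\}^d$. For $j\geq 0$, every set of diameter less than $2^{-j}/3$ lies in a cube of side $2^{-j}$ of one of these grids. For a cube $Q$ with $\mu(Q)>0$, let ${\mathcal D}_i(Q)$ be the set of its descendants $i$ generations down, and put
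$$
Z_Q=\frac{V(Q)}{\mu(Q)}\,,\qquad e_i(Q)=\frac1{\mu(Q)}\sum_{R\in{\mathcal D}_i(Q)}|V(R)-Z_Q\,\mu(R)|\,,\qquad\omega_Q=\sum_{i\ge1}2^{-i}e_i(Q)\,.
$$
Let $h(u)=u-\log(1+u)$. On $[0,\infty)$ this function is convex and increasing, and $h(u)\asymp\min(u,u^2)$.

\begin{Lemma}\label{square}
For every Lipschitz map $\zeta:\R^d\to\R^d$,
\begin{equation}\label{approx}
\Big|\int_Q\zeta\cdot d(V-Z_Q\mu)\Big|\ll\Lip(\zeta)\,{\rm side}(Q)\,\mu(Q)\,\omega_Q\,.
\end{equation}
Moreover, summing over the cubes of one grid with $\mu(Q)>0$, we have for every $\lambda>0$
\begin{equation}\label{carleson}
\sum_Q\mu(Q)\,h\Big(\frac{\omega_Q}{\lambda+|Z_Q|}\Big)\le\frac{2\|V\|}\lambda\,.
\end{equation}
\end{Lemma}

\begin{proof}
On each cube of ${\mathcal D}_i(Q)$, let $\zeta_i$ be the value of $\zeta$ at the center. The constant $\zeta_0$ has integral zero against $V-Z_Q\mu$ on $Q$. Also $|\zeta_i-\zeta_{i-1}|\ll2^{-i}\Lip(\zeta)\,{\rm side}(Q)$. Summing over $i$ gives \eqref{approx}.

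For \eqref{carleson}, we may replace $V$ by $V/\lambda$ and take $\lambda=1$. The Hessian of $\Psi(z)=h(|z|)$ is at least $(1+|z|)^{-2}$ times the identity. With $u=|z'-z|/(1+|z|)$, Taylor's formula gives
\begin{equation}\label{taylor}
\Psi(z')-\Psi(z)-\nabla\Psi(z)\cdot(z'-z)\ge\int_0^1\frac{(1-t)u^2}{(1+tu)^2}\,dt=h(u)\,.
\end{equation}
Let $\Theta(R)=\mu(R)\Psi(V(R)/\mu(R))$, extended by continuity to $\Theta(R)=|V(R)|$ when $\mu(R)=0$. Then
$$
\sum_{R\in{\mathcal D}_i(Q)}\Theta(R)-\Theta(Q)\ge\mu(Q)\,h\Big(\frac{e_i(Q)}{1+|Z_Q|}\Big)\,.
$$
When all the $\mu(R)$ are positive, this follows by summing \eqref{taylor} with $z=Z_Q$, $z'=Z_R$ and weights $\mu(R)$: the linear terms cancel, and Jensen's inequality applies. The general case follows by continuity. The left side is also nonnegative when $\mu(Q)=0$.

The sum of $\Theta$ over one generation lies in $[0,\|V\|]$. So the left sides, summed over all $Q$, telescope to at most $i\|V\|$. We conclude by convexity of $h$, since $\sum_i2^{-i}=1$ and $\sum_ii2^{-i}=2$.
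\end{proof}

We now localize. Fix $M\ge2$ and an integer $b$ with $2^b>6M$. Let $r=2^{-j}$ with $j\ge b$, and let $p$ be a point with $\dist(p,S)\le r$. Choose a cube $Q(p,r)$ of side $2^br$, in one of the grids, containing $B(p,Mr)$. Its mass is of order $r^2$. We denote its coefficients by $Z(p,r)$ and $\omega(p,r)$. For $j<b$ we set both to zero.

Let ${\mathcal T}$ be the set of smooth functions with compact support in $B(0,M)$ whose derivatives of order $0,\dots,d+2$ are bounded by $1$. With $f_{p,r}=f((\cdot-p)/r)$, put
$$
D(p,r;w)=\sup_{f\in{\mathcal T}}\Big|\int w\cdot\nabla f\,d\mu^{p,r}\Big|\quad(w\in\R^d)\,,\qquad N(p,r)=\frac1r\sup_{f\in{\mathcal T}}|G(f_{p,r})|\,.
$$
The functions of ${\mathcal T}$ have uniformly summable Fourier coefficients on $[-M,M]^d$, and $\mu(B(p,Mr))\ll r^2$. Hence $\E N(p,r)\ll1$. By \eqref{flow} and \eqref{approx}, for $j\geq b$ and $f\in{\mathcal T}$,
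\begin{equation}\label{local}
\Big|\frac1rG(f_{p,r})-\int Z(p,r)\cdot\nabla f\,d\mu^{p,r}\Big|\ll\omega(p,r)\,.
\end{equation}
In particular,
\begin{equation}\label{defect}
D(p,r;Z(p,r))\ll\omega(p,r)+N(p,r)\,.
\end{equation}

\begin{Lemma}\label{typical}
Let $Z$ and $\omega$ be the values at $(X,2^{-J})$. For all $\lambda,\varepsilon>0$,
$$
\E\,h\Big(\frac\omega{\lambda+|Z|}\Big)\ll\frac{a_n}{\lambda\ell}\,,\qquad\E|Z|\ll a_n\,,\qquad\P(\omega\le\varepsilon)\ll\varepsilon+\frac1\ell\,.
$$
Consequently, along any sequence with $a_n=o(\ell)$, we have $|Z|\to\infty$ and $\omega/|Z|\to0$ in probability.
\end{Lemma}

\begin{proof}
The first bound follows from \eqref{carleson}, because $x\in Q(x,r)$. The second follows from $|Z(x,r)|\ll r^{-2}|V|(B(x,Cr))$ and Fubini's theorem.

For the third, fix $x\in S$ and $r\le2^{-b}$. By \eqref{reg}, there is $\rho\in(0,1/8)$, depending only on $c_0$ and $d$, such that $\supp\mu^{x,r}\cap B(0,1/2)$ contains $d+2$ points at mutual distance at least $4\rho$. Around each of them take a standard bump, equal to $1$ on the ball of radius $\rho$ and supported in the ball of radius $2\rho$. Some combination $f$ of these bumps, with a unit vector of coefficients, satisfies the $d+1$ linear conditions
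$$
\int f\,d\mu^{x,r}=0\,,\qquad\int\nabla f\,d\mu^{x,r}=0\,.
$$
Then ${\rm Var}\,f_{x,r}(X_1)\gg r^2$, while \eqref{local} gives $|G(f_{x,r})|\ll r\,\omega(x,r)$. By \eqref{BE}, $\P(\omega(x,r)\le\varepsilon)\ll\varepsilon+1/(r\sqrt n)$. It remains to note that $\E2^J\le2\sqrt n/\ell$ and $\P(J<b)\le b/\ell$.

Finally, if $a_n=o(\ell)$, the first bound shows that $\omega/(1+|Z|)\to0$ in probability. The third then forces $|Z|\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{range}}

Take $M=2$. By Lemma \ref{typical}, we can fix $\varepsilon$ and $C$ such that, with $\lambda=Ca_n$, the event $\{\omega>\varepsilon,\ |Z|\le\lambda\}$ has probability at least $1/2$ for large $n$. The first bound of that lemma then gives $h(\varepsilon/(2\lambda))\ll1/\ell$. Hence $a_n\gg\sqrt\ell$.

For the upper bound we use the standard dyadic cubes that meet $S$. There are $O(4^j)$ of them of side $2^{-j}$, and each has $O(4^i)$ such descendants $i$ generations down. Choose $x_Q\in Q\cap S$, and let $\Pi_j$ send each cube $Q$ of side $2^{-j}$ to $x_Q$. For such a cube and $m\ge1$, put
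$$
R_m(Q)=\E\sup_{\Lip(f)\le1}\big|G\big({\bf 1}_Q\,(f\circ\Pi_{j+m}-f(x_Q))\big)\big|\,.
$$
Since $\E|G(Q')|\le\mu(Q')^{1/2}$ for every cube $Q'$, we have $R_1(Q)\ll4^{-j}$. By telescoping,
\begin{equation}\label{crude}
R_m(Q)\ll m4^{-j}\,.
\end{equation}
Let $1\le s\le m\le\ell$, and telescope $f$ along $\Pi_s,\Pi_{s+m},\Pi_{s+2m},\dots$ until the index exceeds $\ell$. The first term contributes $O(m)$ to $a_n$, and the remainder contributes $O(\sqrt n\,2^{-\ell})=O(1)$. Averaging over $s$ gives
\begin{equation}\label{blocks}
a_n\ll m+\frac1m\sum_{j=1}^\ell\ \sum_{{\rm side}(Q)=2^{-j}}R_m(Q)\,,
\end{equation}
with a constant independent of $m$. With $m=1$ we get $a_n\ll\ell$. \qed

\subsection{Proof of Theorem \ref{upper}}\label{pupper}

The following lemma will be used again for Theorem \ref{main}(a). Its constants depend only on $d$ and $C_1$.

\begin{Lemma}\label{fourier}
Let $C_1\ge1$, let $m\ge1$ be an integer, let $I=[-C_1,C_1]$, and let $Y\subset\R^{d-1}$ be a Borel subset of $B(0,C_1)$. Assume that some measure $\nu$ on $B(0,C_1+1)$, of mass at most $C_1$, satisfies
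$$
\nu(B(y,\rho))\ge\rho\qquad(y\in Y,\ 2^{-m-1}\le\rho\le1/2)\,.
$$
Let $\xi$ be a random finite signed measure on $I\times Y$ such that $\E\xi(g)^2\le\vartheta(g^2)$ for all bounded $g$, where $\vartheta$ is a measure of total mass $v^2$. Then
$$
\E\sup_{\Lip(f)\le1,\ |f(0)|\le1}|\xi(f)|\ll m^{3/4}v+2^{-m}\,\E|\xi|(I\times Y)\,.
$$
\end{Lemma}

\begin{proof}
For $0\le i\le m$, let $Y_i$ be a maximal $2^{-i}$-separated subset of $Y$, and let $\pi_i:Y\to Y_i$ be a nearest point map. The balls $B(z,2^{-i-1})$, $z\in Y_i$, are disjoint, so $Y_i$ has $O(2^i)$ points. Let $E_if(t,y)$ be the $\nu$-average of $f(t,\cdot)$ over $B(\pi_iy,2^{-i-1})$. Then $|E_if-f|\le2^{1-i}$ on $I\times Y$, so it suffices to bound $\xi(E_mf)$.

Expand $f(t,y)=\sum_{k\ge0}c_k(t)f_k(y)$ in the orthonormal cosine basis of $I$. The $c_k$ are uniformly bounded. Since $f$ is Lipschitz in $t$,
\begin{equation}\label{parseval}
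\sum_k(1+k)^2\int f_k^2\,d\nu\ll1\,.
\end{equation}
Put $L=\sqrt m$. Let $i(k)$ be the minimum of $m$ and the least $i\ge0$ such that $2^i\ge Lk$. Then
\begin{equation}\label{split}
E_mf=\sum_kc_k\,E_{i(k)}f_k+\sum_{i=1}^m\ \sum_{k:\,i(k)<i}c_k\,(E_i-E_{i-1})f_k\,,
\end{equation}
and the series converges uniformly.

By Jensen's inequality, $\sum_{z\in Y_i}2^{-i}(E_if_k(z))^2\le2\int f_k^2d\nu$. So, by \eqref{parseval} and the Cauchy--Schwarz inequality, the $\xi$-integral of the first sum in \eqref{split} is, uniformly in $f$,
$$
\ll\Big(\sum_k\frac{2^{i(k)}}{(1+k)^2}\sum_{z\in Y_{i(k)}}\xi\big(c_k{\bf 1}_{\pi_{i(k)}=z}\big)^2\Big)^{1/2}\,.
$$
Since $2^{i(k)}\le\min(2^m,1+2Lk)$, the expectation of this bound is $O(v\sqrt{Lm})$.

Now fix $i$ in the second sum. At most $1+2^i/L$ values of $k$ occur. The maps $\pi_i$ and $\pi_{i-1}$ together cut $Y$ into $O(2^i)$ cells $A$. On $I\times A$, the function $(E_i-E_{i-1})f$ depends only on $t$ and is $O(2^{-i})$. Its cosine coefficients therefore have $\ell^2$ norm $O(2^{-i})$. The contribution of this $i$ is thus
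$$
\ll2^{-i}\sum_A\E\Big(\sum_{k:\,i(k)<i}\xi(c_k{\bf 1}_A)^2\Big)^{1/2}\ll v\Big(2^{-i}+\frac1L\Big)^{1/2}\,.
$$
The total is $O\big(v(\sqrt{Lm}+m/\sqrt L)\big)=O(vm^{3/4})$.
\end{proof}

To prove the theorem, it is enough to consider $1$-Lipschitz functions with $f(0)=0$. For $k\in{\mathbb Z}$, let $A_k=\{2^{k-1}<|x|\le2^k\}$. We apply the lemma to the image of ${\bf 1}_{A_k}G$ under $x\mapsto2^{-k}x$, with $m=\lceil\log_2n\rceil$. Condition \eqref{reg1} is scale invariant, so $C_1$ depends only on $c_1$. As $\E|G|(A_k)\le2\sqrt n\,\mu(A_k)$, we get
$$
\E\sup_f|G({\bf 1}_{A_k}f)|\ll2^km^{3/4}\mu(A_k)^{1/2}\le2^km^{3/4}\sqrt{H(2^{k-1})}\,.
$$
Summing over $k$ gives the result. \qed

\subsection{Proof of Theorem \ref{main}(a)}

\noindent$\bullet$ Assume that $a_n=o(\ell)$ along ${\mathcal N}$. For each integer $M\ge2$, the function
$$
d_M(\sigma)=\min_{|w|=1}\ \sup_{f\in{\mathcal T}}\Big|\int w\cdot\nabla f\,d\sigma\Big|
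$$
is continuous on ${\mathcal M}$, by the Arzel\`a--Ascoli theorem. By \eqref{defect}, $d_M(\Sigma_n)\ll(\omega+N)/|Z|$, where all quantities are taken at $(X,2^{-J})$. This tends to $0$ in probability by Lemma \ref{typical}.

So, under any limit law, almost every $\sigma$ has the following property: for each $M$ there is a unit vector $w_M$ with $w_M\cdot\nabla\sigma=0$ on $B(0,M)$, in the sense of distributions. A limit point $w$ of $(w_M)$ satisfies $w\cdot\nabla\sigma=0$ on $\R^d$. Hence $\sigma$ is cylindrical.

\medskip

\noindent$\bullet$ Conversely, assume that $\mu$ is asymptotically cylindrical along ${\mathcal N}$. Let $m\ge1$; the implied constants will not depend on $m$.

By lower regularity, each cylindrical $\sigma\in{\mathcal B}$ has an open neighborhood with the following property. If $\mu^{x,r}$ belongs to it, with $x\in S$ and $r\le1$, then every point of $B(0,\sqrt d+5)$ lying in the support of one of the two measures is within $2^{-m-4}$ of the support of the other. Let ${\mathcal U}_m$ be the union of these neighborhoods. By assumption, $\P(\Sigma_n\notin{\mathcal U}_m)\to0$.

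Call a cube $Q$ of side $r=2^{-j}$ \emph{good} if $\mu^{x,r}\in{\mathcal U}_m$ for some $x\in S\cap B(x_Q,r)$. In that case let $e$ be the direction of the corresponding $\sigma$, and let $z\in(Q\cap S-x)/r$. Every point of the segment $z+[-1,1]e$ is within $2^{-m-3}$ of $\supp\mu^{x,r}$. For $2^{-m-1}\le\rho\le1/2$, the $\rho$-neighborhood of this segment therefore contains at least $1/\rho$ disjoint balls of radius $\rho/2$ centered on that support. Its mass is thus $\gg\rho$.

It follows that a fixed multiple of the projection on $e^\perp$ of $\mu^{x,r}|_{B(0,\sqrt d+3)}$ can serve as $\nu$ in Lemma \ref{fourier}. We take for $\xi$ the image of ${\bf 1}_QG$ under $z\mapsto(\Pi_{j+m}z-x)/r$, so that $v^2=\mu(Q)$. This measure has $O(4^m)$ possible atoms, so $\E|\xi|(\R^d)\ll2^mv$. Hence, for good cubes,
$$
R_m(Q)\ll r\,m^{3/4}\mu(Q)^{1/2}\ll m^{3/4}r^2\,.
$$
The balls $B(x_Q,r)$ have bounded overlap and mass $\gg r^2$. So the number of cubes of side $r$ that are not good is $\ll r^{-2}\mu\{x:\mu^{x,r}\notin{\mathcal U}_m\}$. For these we use \eqref{crude}. Then \eqref{blocks} gives
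$$
\frac{a_n}\ell\ll\frac m\ell+m^{-1/4}+\P(\Sigma_n\notin{\mathcal U}_m)\,.
$$
Let $n\to\infty$ in ${\mathcal N}$, and then $m\to\infty$. \qed

\subsection{Proof of Theorem \ref{main}(b)}

Put $\gamma_n=a_n/\ell^{3/4}$. We work along a subsequence of ${\mathcal N}$ on which the law of $\Sigma_n$ converges to some $P$, and we know that $\gamma_n\to0$. The cylindrical measures form a closed set. So, by part (a), every $\sigma$ in the support of $P$ is a cylindrical element of ${\mathcal B}$. Write it as $dt\otimes\nu$ in coordinates $(t,y)\in\R\times\R^{d-1}$, and let $Y=\supp\nu$.

Say that $\sigma$ is \emph{split} if $Y$ contains two disjoint nonempty compact sets $Y_1,Y_2$ which are open in $Y$. In Steps 1 to 6 we show that no $\sigma$ in the support of $P$ is split. Step 7 deduces flatness.

So fix a split $\sigma\in{\mathcal B}$, with its coordinates and its axis $e=(1,0)$. It suffices to find an open neighborhood ${\mathcal U}$ of $\sigma$ such that $\P(\Sigma_n\in{\mathcal U})\to0$. The plan is as follows. Where $|Z|$ is about $L^{3/2}$, the two strands $\R\times Y_1$ and $\R\times Y_2$ can be followed in $S$ over a length $L$. The sample then makes the fluxes through them drift apart by about $\sqrt L$, which is more than Lemma \ref{square} allows.

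When working at a single scale $r$ we use \emph{rescaled units}. This means that $\mu$, $V$ and $G$ are replaced by their images under $z\mapsto z/r$, multiplied by $r^{-2}$, $r^{-2}$ and $r^{-1}$ respectively. The identity in \eqref{flow} is preserved, and we drop $r$ from the notation $\mu^{p,r}$, $Z$, $\omega$, $D$, $N$.

\medskip

\noindent\emph{Step 1. Test functions} (rescaled units). Fix $\varrho\in(0,1)$ and smooth functions $\varphi_1,\varphi_2:\R^{d-1}\to[0,1]$ with disjoint compact supports, such that, for $s=1,2$,
$$
\varphi_s=1\ \text{ on }Y_s\,,\qquad\nabla\varphi_s(y)=0\ \text{ if }\dist(y,Y)\le3\varrho\,.
$$
Fix $M$ such that these supports lie in $B(0,M-20)$. Fix a smooth $\kappa\ge0$ of integral one, supported in $(0,1)$. Put
$$
[\sigma']=\sup\{|\sigma'(f)|:\ f\in{\mathcal T},\ \supp f\subset B(0,M-2)\}\,,\qquad{\mathcal U}=\{\sigma':[\sigma'-\sigma]<\eta\}\,,
$$
where $\eta>0$ is small. From now on, the implied constants may depend on the objects just fixed, but not on $\eta$ or on the parameters introduced later.

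Call a point $p$ \emph{close} if $[\mu^p-\sigma]\le2\eta$. For $\eta$ small enough, every close point has the following properties.
\begin{itemize}
\item[(C1)] $\dist(p,S)\le1$, and $A_s(p):=\int\kappa(t)\varphi_s(y)\,d\mu^p\asymp1$ for $s=1,2$.
\item[(C2)] If $(t,y)\in B(0,M-5)$ and $\dist(y,Y)>2\varrho$, then $p+(t,y)$ lies in the \emph{gap}
$$\Gamma=\{z:\varrho\le\dist(z,S)\le M\}\,.$$
\item[(C3)] Let $\psi_k(t,y)=\kappa(t)\varphi_1(y)\,y^{(k)}$, where $y^{(k)}$ is the $k$-th coordinate of $y$. For every $w=(w_t,w_y)\in\R^d$,
$$
|w_y|\ll\max_k\Big|\int w\cdot\nabla\psi_k\,d\mu^p\Big|+\eta|w|\ll D(p;w)+\eta|w|\,.
$$
\end{itemize}
Property (C1) holds because $0\in\supp\sigma$ and $\nu(\varphi_s)>0$. If (C2) failed, some ball of radius $\varrho$ centered on $\supp\mu^p$ would lie in $B(0,M-3)$ and miss $\R\times Y$. By \eqref{reg} this is impossible for small $\eta$. Property (C3) follows from $\int w\cdot\nabla\psi_k\,d\sigma=\nu(\varphi_1)\,w_y^{(k)}$.

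\medskip

\noindent\emph{Step 2. Following the axis} (rescaled units). Put
$$
\delta(p)=\min_{u\in\R^{d-1},\ |u|\le1}D(p;(1,u))\,,
$$
and let $u(p)$ be a minimizer. For $x\in S$ with $\mu^x\in{\mathcal U}$, define
$$
p_0=x\,,\qquad p_{i+1}=p_i+(1,u(p_i))\,,\qquad\tau=\inf\{i\ge0:\delta(p_0)+\dots+\delta(p_i)>\eta\}\,.
$$
This path does not depend on the sample. Translating a test function along the segment $[p_i,p_{i+1}]$ gives $[\mu^{p_{i+1}}-\mu^{p_i}]\le\delta(p_i)$. Hence $p_i$ is close for all $i\le\tau$. By (C3), $|u(p_i)|\ll\eta$ for $i<\tau$, so we may assume that
\begin{equation}\label{slope}
|u(p_i)|\le\varrho\qquad(i<\tau)\,.
\end{equation}

We next show that distant paths cannot merge. Let $p$ be close and $|p-p'|\le4$. Up to a fixed factor, the functions $\psi_k(\cdot-p)$ are admissible in the definition of both $\delta(p)$ and $\delta(p')$. Applying (C3) to $w=(0,u(p)-u(p'))$, we get for small $\eta$
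$$
|u(p)-u(p')|\ll\delta(p)+\delta(p')\,.
$$
Consider two paths with $|p_i-p_i'|\le1$ for some $i\le\min(\tau,\tau')$. We claim that $|p_k-p_k'|\le2$ for all $k\le i$. If this holds for the indices $k+1,\dots,i$, then $|p_k-p_k'|\le4$, and therefore
$$
|p_k-p_k'|\le1+C\sum_{k\le k'<i}\big(\delta(p_{k'})+\delta(p'_{k'})\big)\le1+2C\eta\le2\,.
$$
The claim follows by backward induction, and in particular $|p_0-p_0'|\le2$.

We return to the original units. By \eqref{reg}, for every $i$ and every set $E$ of diameter $O(r)$,
\begin{equation}\label{compress}
\mu\{x:\ \mu^{x,r}\in{\mathcal U},\ i\le\tau,\ p_i\in E\}\ll r^2\,.
\end{equation}

\medskip

\noindent\emph{Step 3. Exceptional events.} On the event $\{\Sigma_n\in{\mathcal U}\}$, run the path from $X$ at the scale $r=2^{-J}$. For $i\le\tau$, let $Z_i$, $\omega_i$ and $N_i$ be the values at $(p_i,r)$, and put
$$
g_i=r^{-2}|V|\big(B(p_i,Mr)\cap\Gamma_r\big)\,,\qquad\Gamma_r=\{z:\varrho r\le\dist(z,S)\le Mr\}\,.
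$$
Write $\E_i$ for the expectation restricted to $\{\Sigma_n\in{\mathcal U},\ i\le\tau\}$. Uniformly in $i$ and $\lambda$,
\begin{equation}\label{along}
\E_i\,h\Big(\frac{\omega_i}{\lambda+|Z_i|}\Big)\ll\frac{a_n}{\lambda\ell}\,,\qquad\E_i\,g_i\ll\frac{a_n}\ell\,,\qquad\E_i\,N_i\ll1\,.
\end{equation}
The first bound follows from \eqref{compress} and \eqref{carleson}, since the cubes $Q(p_i,r)$ have mass of order $r^2$. The second follows from \eqref{compress} and Fubini's theorem, since the sets $\Gamma_{2^{-j}}$ have bounded overlap. The third holds because the path is independent of the sample.

Let $\varepsilon>0$ be small compared with $\eta$, and let $L_0$ be a large power of $2$. From now on, $L$ runs over the powers of $2$ in $[L_0,\sqrt\ell]$. Put
$$
t_L=L/\sqrt\ell\,,\qquad\varepsilon_L=\varepsilon\,t_L^{1/8}\,,\qquad\lambda_L=L^{3/2}\,,\qquad\tau_L=\min(3L,\tau)\,.
$$
Consider the three inequalities
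\begin{equation}\label{good}
\sum_{i\le\tau_L}\frac{\omega_i}{\lambda_L+|Z_i|}\le\varepsilon_L\,,\qquad\sum_{i\le\tau_L}g_i\le\varepsilon_L\sqrt L\,,\qquad\sum_{i\le\tau_L}N_i\le\varepsilon\lambda_L\,.
\end{equation}
If the first fails, Jensen's inequality gives $\sum_{i\le\tau_L}h(\omega_i/(\lambda_L+|Z_i|))\gg\varepsilon_L^2/L$. By \eqref{along} and Markov's inequality, each of the first two therefore fails with probability
$$
\ll\frac{\sqrt L\,a_n}{\varepsilon_L^2\,\ell}=\frac{\gamma_n}{\varepsilon^2}\,t_L^{1/4}\,.
$$
The third fails with probability $\ll1/(\varepsilon\sqrt L)$. Both bounds form geometric series in $L$.

By Lemma \ref{typical} and $\gamma_n\to0$, we also have $L_0^{3/2}\le|Z_0|\le\ell^{3/4}$ outside an event whose probability tends to zero. So, outside an event of probability
\begin{equation}\label{exceptional}
o(1)+O\big(\varepsilon^{-1}L_0^{-1/2}\big)\,,
\end{equation}
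the condition $\Sigma_n\in{\mathcal U}$ implies that some $L$ satisfies both \eqref{good} and $\lambda_L\le|Z_0|\le3\lambda_L$. In Steps 4 and 5 we work with such an $L$, in rescaled units, and we write $\lambda=\lambda_L$.

\medskip

\noindent\emph{Step 4. The strands persist.} For $i<\tau$, apply \eqref{approx} in the cubes attached to $p_i$ and to $p_{i+1}$, with the same map $\zeta$: a unit vector times $(\kappa\varphi_1)(\cdot-p_i)$. By (C1), this gives
$$
|Z_{i+1}-Z_i|\ll\omega_i+\omega_{i+1}\,.
$$
With $Z^*=\max_{i\le\tau_L}|Z_i|$, it follows from \eqref{good} that $|Z_i-Z_0|\ll\varepsilon(\lambda+Z^*)$ for $i\le\tau_L$. As $\varepsilon$ is small, we obtain
\begin{equation}\label{stable}
\frac\lambda2\le|Z_i|\le4\lambda\quad(i\le\tau_L)\,,\qquad\sum_{i\le\tau_L}\omega_i\le5\varepsilon_L\lambda\,.
\end{equation}

By \eqref{defect}, $D(p_i;Z_i)\ll\omega_i+N_i\ll\varepsilon\lambda$. By (C3), the $y$-component of $Z_i$ then has norm at most $\lambda/4$, and so $|e\cdot Z_i|\ge\lambda/4$. Thus $Z_i/(e\cdot Z_i)$ is a competitor in the definition of $\delta(p_i)$, and
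$$
\sum_{i\le\tau_L}\delta(p_i)\ll\frac1\lambda\sum_{i\le\tau_L}(\omega_i+N_i)\ll\varepsilon\,.
$$
For $\varepsilon$ small enough, the left side is at most $\eta$. By definition of $\tau$, this means that $\tau>3L$.

\medskip

\noindent\emph{Step 5. The two fluxes.} Shift the coordinate $t$ so that $p_i=(i,y_i)$, and let $\chi(t)=\int_{-\infty}^t\kappa$. For $s=1,2$, put
\begin{align*}
\Phi_{s,i}&=\int\kappa(t-i)\,\varphi_s(y-y_i)\,e\cdot dV\,,\\
f_{s,i}(t,y)&=\big(\chi(t-i)-\chi(t-i-1)\big)\,\varphi_s(y-y_i)\,.
\end{align*}
So $\Phi_{s,i}$ is the flux of $V$ through strand $s$ at step $i$.

Let $i<3L$ and $i\le t\le i+2$. If $\nabla\varphi_s(y-y_i)\ne0$, or if $\varphi_s(y-y_i)\ne\varphi_s(y-y_{i+1})$, then $\dist(y-y_i,Y)>2\varrho$ by \eqref{slope}. In both cases $(t,y)\in\Gamma$, by (C2). Hence \eqref{flow} gives
\begin{equation}\label{balance}
G(f_{s,i})=\Phi_{s,i}-\Phi_{s,i+1}+O(g_i)\,.
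\end{equation}
On the other hand, \eqref{approx} gives $\Phi_{s,i}=A_s(p_i)\,e\cdot Z_i+O(\omega_i)$. With $\rho_i=A_1(p_i)/A_2(p_i)\asymp1$, we obtain
\begin{equation}\label{ratio}
\Phi_{1,i}-\rho_i\Phi_{2,i}=O(\omega_i)\,.
\end{equation}

We now eliminate the fluxes. Cut $\{1,\dots,3L\}$ into three consecutive blocks of length $L$, and let $b_i$ equal $\beta_1/L$, $\beta_2/L$ and $\beta_3/L$ on these blocks. Choose the unit vector $(\beta_1,\beta_2,\beta_3)$ so that $\sum_ib_i=\sum_ib_i\rho_i=0$. Put
$$
B_k=\sum_{i>k}b_i\,,\qquad B_k'=\sum_{i>k}b_i\rho_i\,,\qquad F_L=\sum_{k=0}^{3L-1}\big(B_kf_{1,k}-B_k'f_{2,k}\big)\,.
$$
The numbers $B_k$ and $B_k'$ are $O(1)$, and they vanish for $k=0$ and $k=3L$. Summation by parts in \eqref{balance} gives
$$
G(F_L)=-\sum_{i=1}^{3L}b_i\,(\Phi_{1,i}-\rho_i\Phi_{2,i})+O\Big(\sum_{i<3L}g_i\Big)\,.
$$
By \eqref{ratio}, \eqref{stable} and \eqref{good}, we conclude that
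\begin{equation}\label{small}
|G(F_L)|\ll\varepsilon_L\frac\lambda L+\varepsilon_L\sqrt L=2\varepsilon_L\sqrt L\,.
\end{equation}

\medskip

\noindent\emph{Step 6. The inequality \eqref{small} is unlikely.} The function $F_L$ is defined as soon as $\Sigma_n\in{\mathcal U}$ and $\tau>3L$. It depends on $X$, $J$ and $L$, but not on the sample. In rescaled units, $|F_L|\ll1$ and $\mu(\supp F_L)\ll L$.

We claim that $\mu(F_L^2)\gg L$. Let $1\le k<3L$. As seen in Step 5, $\varphi_s(y-y_{k-1})=\varphi_s(y-y_k)$ on $S\cap\{k<t<k+1\}$. On the part of this set where $\varphi_1(y-y_k)>0$, we therefore have
$$
F_L=\big(B_k+O(1/L)\big)\,\varphi_1(y-y_k)\,.
$$
By (C1) and the Cauchy--Schwarz inequality, the integral of $\varphi_1(y-y_k)^2$ over this part is $\gg1$. Next, $\beta_1+\beta_2+\beta_3=0$ implies
$$\max(|B_L|,|B_{2L}|)=\max(|\beta_1|,|\beta_3|)\ge1/\sqrt6\,.$$
As $|B_k-B_{k-1}|\le1/L$, we have $|B_k|\ge1/4$ for at least $L/10$ values of $k$. This proves the claim when $L_0$ is large.

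We return to the original units. The bounds on $\mu(F_L^2)$ and $\mu(\supp F_L)$ are multiplied by $r^2$, and \eqref{small} reads $|G(F_L)|\ll\varepsilon_L\,r\sqrt L$. Outside an event of probability $o(1)$ we have $r\le1/\ell$. Then, for large $n$,
$$
{\rm Var}\,F_L(X_1)\ge\mu(F_L^2)\big(1-\mu(\supp F_L)\big)\gg Lr^2\,.
$$
Recall that $nr^2\ge1$. By \eqref{BE}, the probability, given $(X,J)$, that \eqref{small} holds for at least one $L$ is
$$
\ll\sum_L\big(\varepsilon_L+L^{-1/2}\big)\ll\varepsilon+L_0^{-1/2}\,.
$$
Together with \eqref{exceptional}, this yields
$$
\limsup_n\P(\Sigma_n\in{\mathcal U})\ll\varepsilon+\varepsilon^{-1}L_0^{-1/2}\,.
$$
The set ${\mathcal U}$ depends neither on $\varepsilon$ nor on $L_0$. Letting $L_0\to\infty$ and then $\varepsilon\to0$, we get $P({\mathcal U})=0$. So the support of $P$ contains no split measure.

\medskip

\noindent\emph{Step 7. Flatness.} Let $\sigma=dt\otimes\nu$ be in the support of $P$. By \eqref{reg1}, $Y$ has locally finite length. Consider the connected components of the compact set $Y\cap\overline B(0,2R)$.

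In a compact metric space, each component has arbitrarily small neighborhoods that are both open and closed. So a component which misses the sphere of radius $2R$ has arbitrarily small neighborhoods that are compact and open in $Y$. Since $\sigma$ is not split, there is at most one such component. A component which meets both that sphere and $B(0,R)$ has length at least $R$, so there are finitely many of those.

Thus $Y\cap B(0,R)$ is covered by finitely many compact connected sets of finite length. Such sets are rectifiable (\cite{Fa}, Chapter 3). Hence $\R\times Y$ is $2$-rectifiable, and $\sigma$ is comparable to the two-dimensional Hausdorff measure on it. A rectifiable measure has an approximate tangent plane almost everywhere (\cite{AFP}, Theorem 2.83). That is, for $\sigma$-almost every $z$, the measure $\sigma^{z,\rho}$ converges to a flat measure as $\rho\to0$.

It remains to pass from the blow-ups of $\sigma$ to $\sigma$ itself. Let $\Delta(\sigma')$ be the distance in ${\mathcal M}$ from $\sigma'$ to the closed set of flat measures. Let $\psi\geq 0$ be continuous, compactly supported and equal to $1$ on $B(0,1)$. The functions
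$$
\Delta_k(\sigma')=\int\psi(z)\,\Delta\big((\sigma')^{z,2^{-k}}\big)\,\sigma'(dz)
$$
are continuous and uniformly bounded on ${\mathcal M}$. By the previous paragraph, they tend to $0$ on the support of $P$ as $k\to\infty$. By Fubini's theorem and \eqref{reg},
$$
\int\Delta\big(\mu^{z,2^{-k}r}\big)\,\mu(dz)\ll\int\Delta_k(\mu^{x,r})\,\mu(dx)\,,
$$
with a constant independent of $k$. Averaging over the scales gives $\E\Delta(\Sigma_n)\ll\E\Delta_k(\Sigma_n)+k/\ell$. Letting $n\to\infty$ and then $k\to\infty$, we obtain $\int\Delta\,dP=0$. So $P$ is carried by the flat measures. \qed

\subsection{Proof of Theorem \ref{tri}}

For $x\in K$ and small $r$, the set $K$ contains a similar copy of itself which contains $x$ and has diameter between $cr$ and $r$. By compactness, the support of every $\sigma\in{\mathcal B}$ contains a similar copy of $K$. So if ${\mathcal B}$ contains a flat measure, then $K$ lies in a plane. If ${\mathcal B}$ contains a cylindrical measure, then $K$ lies in a regular cylinder.

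\smallskip

\noindent$\bullet$ Suppose that $K$ lies in no regular cylinder. Then $\mu$ is not asymptotically cylindrical along any ${\mathcal N}$. Theorem \ref{main}(a) gives $\liminf a_n/\ell>0$, and Theorem \ref{range} gives the upper bound.

\smallskip

\noindent$\bullet$ Suppose that $K$ lies in a regular cylinder but in no plane. Then $\mu$ is not asymptotically flat along any ${\mathcal N}$. Theorem \ref{main}(b) gives $\liminf a_n/\ell^{3/4}>0$, and Theorem \ref{upper} gives the upper bound.

\smallskip

\noindent$\bullet$ Suppose that $K$ lies in a plane. Theorem \ref{range} gives the lower bound. The upper bound $\E W_1(\mu_n,\mu)\ll\sqrt{\log n/n}$ holds for every probability measure on a square \cite{BL}. \qed

\subsection{Proof of Theorem \ref{strong}}

Put $T_n=nW_1(\mu_n,\mu)$. Changing one observation changes $T_n$ by at most the diameter of $S$. By the bounded differences inequality \cite{McD},
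\begin{equation}\label{mcd}
\P(|T_n-\E T_n|>u)\le2\exp(-cu^2/n)\,.
\end{equation}
Let $\varepsilon>0$. By Theorem \ref{range}, $\P(|T_n-\E T_n|>\varepsilon\,\E T_n)\le2n^{-c'\varepsilon^2}$. These probabilities are summable along $n_k=k^q$ if the integer $q$ is large enough.

For $n_k<n\le n_{k+1}$, the dual formula gives $|T_n-T_{n_k}|\le T'_n$, where $T'_n$ has the law of $T_{n-n_k}$, and $n-n_k=O(n^{1-1/q})$. By Theorem \ref{range}, $\E T'_n=o(\sqrt n)$. By \eqref{mcd}, $\sum_n\P(T'_n>\sqrt n)<\infty$. Since $\sqrt n=o(\E T_n)$, the Borel--Cantelli lemma gives $\limsup_n|T_n/\E T_n-1|\le\varepsilon$ almost surely. As $\varepsilon$ is arbitrary, the proof is complete. \qed

\begin{thebibliography}{99}
\small

\bibitem{ACS} J. Abrahamson, B. Csaba and A. Shokoufandeh, Optimal random matchings on trees and applications. In \emph{APPROX-RANDOM 2008}, Lecture Notes in Comput. Sci. 5171, Springer, 2008.

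\bibitem{AKT} M. Ajtai, J. Koml\'os and G. Tusn\'ady, On optimal matchings. \emph{Combinatorica} 4 (1984), 259--264.

\bibitem{AM} G. Alberti and A. Marchese, On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. \emph{Geom. Funct. Anal.} 26 (2016), 1--66.

\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{BL} S. Bobkov and M. Ledoux, A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Ann. Appl. Probab.} 31 (2021), 2567--2584.

\bibitem{BLG} E. Boissard and T. Le Gouic, On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 50 (2014), 539--563.

\bibitem{DFM} J. Dedecker, A. Fischer and B. Michel, Concentration of the empirical measure in Wasserstein distance: bounds involving the covering dimension. arXiv:2601.11133 (2026).

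\bibitem{DM} J. Dedecker and F. Merlev\`ede, Behavior of the empirical Wasserstein distance in $\R^d$ under moment conditions. \emph{Electron. J. Probab.} 24 (2019).

\bibitem{D} R. M. Dudley, The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.} 40 (1969), 40--50.

\bibitem{Fa} K. J. Falconer, \emph{The Geometry of Fractal Sets}. Cambridge University Press, 1985.

\bibitem{FG} N. Fournier and A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162 (2015), 707--738.

\bibitem{FM} I. Fragal\`a and C. Mantegazza, On some notions of tangent space to a measure. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 129 (1999), 331--342.

\bibitem{Hu} J. E. Hutchinson, Fractals and self-similarity. \emph{Indiana Univ. Math. J.} 30 (1981), 713--747.

\bibitem{LS} T. Leighton and P. Shor, Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica} 9 (1989), 161--187.

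\bibitem{McD} C. McDiarmid, On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989, 148--188.

\bibitem{MP} P. M\"orters and D. Preiss, Tangent measure distributions of fractal measures. \emph{Math. Ann.} 312 (1998), 53--93.

\bibitem{T} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}, second edition. Springer, 2021.

\bibitem{To} X. Tolsa, Uniform rectifiability, Calder\'on--Zygmund operators with odd kernel, and quasiorthogonality. \emph{Proc. Lond. Math. Soc.} 98 (2009), 393--426.

\bibitem{WB} J. Weed and F. Bach, Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli} 25 (2019), 2620--2648.

\end{thebibliography}

\end{document}
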